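# Low Rank Tensor Learning with Arbitrary Designs via Exterior Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank tensor models let the variables of a spatio-temporal system borrow strength from one another. Each variable has its own design matrix, and published efficient methods obtain this benefit only under conditions on those matrices or on the size of the coefficients. We remove the conditions, at every rank and for every number of tasks. For $M$ regressions in dimension $d$ that share a subspace of fixed dimension $r$, we give a polynomial-time estimator with prediction risk $(1+\varepsilon)r+\widetilde O(d/M^{1/r})$ per task, whatever the designs. Thus polylogarithmically many tasks already improve on separate fitting. The rate is minimax up to logarithms for $r=1$. For every $r$, a noisy XOR hypothesis rules out a better exponent in a bound of this form. We deduce guarantees free of condition numbers for low rank tensor regression, cokriging and vector autoregressive forecasting.

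## 1 Introduction

Climate and social data record many variables over the same locations and times. The reason to analyze them jointly is that one variable should make the others easier to predict. The variables rarely have the same geometry, however. Temperature is smooth in space, precipitation is not, and each may be measured at different sites. Their regressions are ill-conditioned in different directions.

Bahadori, Yu and Liu [1] cast cokriging and forecasting as one low rank tensor regression, with a separate design for each variable, and solved it greedily. They note that the optimal rank-one step is available in only one mode. That is the output mode, where the problem is reduced-rank regression and needs no assumption on the design [2]. In the other two modes the step contains weighted rank-one approximation, which is NP-hard [3]. This leaves a basic question: can structure shared across variables be exploited efficiently when their designs are unrelated?

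The multitask literature gives positive answers under further assumptions. Moment methods and alternating minimization are analyzed for isotropic covariates [4, 5]. Zhang et al. [6] allow different covariances, but need diverse tasks and an initial subspace error below the inverse condition number. Recent sharp rates for estimating the subspace also place conditions on the designs [7, 8]. Kim [9] removes eigenvalue bounds in a different model of relatedness, at the price of a balancedness constant. Trace norm bounds grow polynomially with the size of the coefficients [10], and the distribution-free results of [11] rely on empirical risk minimization. To our knowledge, no published polynomial-time method improves the worst-case rate of separate fitting for arbitrary designs.

We show that $\widetilde O((d/k)^r)$ tasks reduce the cost of each task from $d$ parameters to $k$, for every $k$ between $r$ and $d$. The estimator never recovers the shared subspace. It learns a metric on an exterior power of the parameter space. Every such metric marks a constant fraction of the directions of each task for deletion. If these directions carry signal, the determinant of the metric grows quickly, and the shared subspace limits its total growth.

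Several ingredients have precedents. Wedge products linearize rank conditions in Koszul flattenings [12] and in algorithms for MinRank [13]. Determinant potentials are familiar from the ellipsoid method and operator scaling [14], and Gaussian noise splitting is standard [15]. The new step is the projector of Lemma 1, which extracts about $\binom nr$ units of progress from an $n$-dimensional task however badly it is conditioned.

## 2 Tensor formulation with arbitrary designs

The noise is Gaussian with known variance $\sigma^2$, as in the forecasting model of [1]. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ denotes an absolute constant. The notation $\widetilde O$ hides factors that depend on the ranks and on $\varepsilon$, and powers of logarithms of the other parameters. Running times count arithmetic operations, Gaussian samples and symmetric eigendecompositions.

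### 2.1 Cokriging

Describe a site by a vector $x\in\mathbb R^d$ of basis functions or covariates. Field $m$ has value $\langle x,w_m\rangle$ there. It is observed with noise at $n$ independent sites from its own unknown distribution $\mathcal D_m$, and we predict it at a new site from $\mathcal D_m$. The fields are coupled by the assumption that the vectors $w_m$ span a space of low dimension. This is a random-site variant of the task in [1].

### 2.2 Forecasting

Variable $m$ follows a VAR($K$) process over $P$ locations,
$$v_{t,m}=W_mx_{t,m}+\xi_{t,m},\qquad \xi_{t,m}\sim N(0,\sigma^2I_P),\tag{1}$$
where $x_{t,m}\in\mathbb R^{KP}$ stacks the previous $K$ values. The innovations are independent over $t$ and $m$. The matrices $W_m$ are the slices of a low rank tensor.

### 2.3 Unified framework

The unified objective of [1] is the least squares loss of the model
$$V_m=W_mY_m+E_m,\qquad m=1,\dots,M.\tag{2}$$
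Here $\mathcal W\in\mathbb R^{q\times p\times M}$ has slices $W_m$ and mode ranks at most $r_1,r_2,r_3$. The designs $Y_m$ are arbitrary fixed matrices, and the noise entries are independent $N(0,\sigma^2)$.

The two difficult modes lead to the same problem:
$$y_m=X_mw_m+\xi_m,\qquad w_1,\dots,w_M\in U\subset\mathbb R^d,\qquad \dim U=r<d,\tag{3}$$
with $U$ unknown. For mode 3 the tasks are the vectorized slices. For mode 2 they are the rows of the slices. Define
$$\mathrm{Risk}=\frac1{\sigma^2M}\sum_m\mathbb E\|X_m(\widehat w_m-w_m)\|^2,\qquad R=\max_m\frac{\|X_m\|\,\|w_m\|}{\sigma}.$$
Separate least squares has worst-case risk $d$, and an oracle that knows $U$ has worst-case risk $r$. Exponential weighting [16] over a net of subspaces attains $r+\widetilde O(d/M)$ in exponential time. Like that bound, ours depend on $R$ only through its logarithm.

## 3 Low rank learning by exterior elimination

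We first put (3) in a normal form. Rescale so that $\sigma=1$, $\|X_m\|\le1$ and $\|w_m\|\le R$. Write each task in an orthonormal basis of its column space, and pad it to $d$ rows with zero rows and fresh noise. Then replace $X_m$ by $[X_m,\ I_d]$ and $w_m$ by $(w_m,0)$. Now $X_m\in\mathbb R^{d\times2d}$ has full row rank and $\|X_m\|^2\le2$.

It suffices to estimate $\mu_m=X_mw_m$. Projecting an estimate onto the original column space gives $\widehat w_m$ and cannot increase the error.

The algorithm has three parts: (i) a test that selects directions to delete, (ii) an update of the metric behind the test, and (iii) a recursion on the remaining directions.

**The Exterior Test** Let $\Lambda=\Lambda^r\mathbb R^{2d}$, of dimension $D=\binom{2d}r$. Take a positive definite operator $A$ on $\Lambda$ and a matrix $Z\in\mathbb R^{n\times2d}$ of full row rank $n\ge r+1$. Define
$$\Phi:\mathbb R^n\otimes\Lambda\to\Lambda^{r+1}\mathbb R^n,\qquad \Phi(u\otimes\omega)=u\wedge(\Lambda^rZ)A^{-1/2}\omega .$$
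Let $\Pi$ be the orthogonal projector onto $(\ker\Phi)^\perp$, with $D\times D$ blocks $\Pi_{ij}$. Set
$$Q(u)=\sum_{i,j}u_iu_j\Pi_{ij},\qquad \widehat Q(u)=Q(u)-\sum_i\Pi_{ii},\qquad G_{ij}=\operatorname{tr}\Pi_{ij}.$$
Let $F(A,Z)\subset\mathbb R^n$ be spanned by the top $\lceil (n-r)/(2r+2)\rceil$ eigenvectors of $G$.

For the analysis only, fix an orthonormal basis $e_1,\dots,e_{2d}$ whose first $r$ vectors span $U$. For an $r$-set $I$, let $e_I\in\Lambda$ be the corresponding wedge product, and let $o(I)$ count the elements of $I$ that exceed $r$. For $0<\delta\le1$ put
$$\Psi(A)=\sum_I\delta^{o(I)}\langle e_I,Ae_I\rangle .$$

**Lemma 1.** *(a) For every $u$, we have $0\preceq Q(u)\preceq\|u\|^2I$ and*
$$\frac{\binom nr}{2(r+1)^2}\|\mathrm{proj}_Fu\|^2\le\operatorname{tr}Q(u)=u^\top Gu\le\binom nr\|u\|^2 .$$
*(b) If $\|Z\|^2\le2$, $w\in U$ and $\|w\|\le R$, then*
$$\Psi\big(A^{1/2}Q(Zw)A^{1/2}\big)\le4rdR^2\delta\,\Psi(A).$$

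The proof is in Appendix A. Neither part involves the condition number of $A$ or $Z$.

**Learning the Metric** Suppose that, given the past and $Z$, we observe $z\sim N(Zw,I)$. Then $\mathbb E\widehat Q(z)=Q(Zw)$. We update
$$A\leftarrow A^{1/2}\big(I+\eta\widehat Q(z)\big)A^{1/2},\qquad 0<\eta\le\frac1{8n}.\tag{4}$$
Since $\widehat Q\succeq-nI$, the metric stays positive definite.

**Lemma 2.** *Start from $A=I$ and make $M$ updates (4), with $Z$ and $w$ as in Lemma 1(b). Then*
$$\sum_{m=1}^M\mathbb E\log\det(I+\eta\widehat Q_m)\le D\beta,\qquad \beta=1+r\log(1+4rdR^2M).$$

**Recursive Elimination** Each stage needs fresh noise. Given variances with $\sum_j1/v_j=1$, draw independent $g_j\sim N(0,v_jI)$ and form the vectors $y+g_j-\sum_ig_i/v_i$. A covariance calculation shows that they are independent, with laws $N(\mu,v_jI)$. We make one copy of variance $1+\varepsilon/2$ and $2L$ copies of variance $\tau^2$. The constants of the algorithm are
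$$L=\lceil(2r+2)\log d\rceil+1,\qquad \tau^2=\frac{2L(2+\varepsilon)}\varepsilon,\qquad \theta=\frac{\varepsilon^2}{204L^2(r+1)^2}.$$

A large signal would saturate the logarithm in Lemma 2. To prevent this, we run the test in the orthogonal complement of one noisy copy. The signal left there is no larger than the noise of that copy.

**Algorithm 1** Exterior Elimination

1. **Input:** data in normal form, rank $r$, target dimension $k$, accuracy $\varepsilon$.
2. Split each $y_m$ as above. Call the first copy $y_m^0$, and divide the others by $\tau$.
3. Set $S_m=\mathbb R^d$ for all $m$, and $n=d$.
4. **While** $n>k$, run one stage:
   - Set $A=I$ and $\eta=\theta/n$.
   - **For** $m=1,\dots,M$:
     - Express $X_m$ and two unused copies in an orthonormal basis of $S_m$, obtaining $X,y',y''$.
     - If $n\ge r+2$, let the rows of $O$ be an orthonormal basis of $(y')^\perp$. Set $Z=OX$ and $z=Oy''$. Delete $O^\top F(A,Z)$ from $S_m$.
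     - If $n=r+1$, set $Z=X$ and $z=y''$. Let the unit vector $f$ span $F(A,Z)$. Delete $f$ from $S_m$ if $\langle f,y'\rangle^2\le1/\eta$.
     - Update $A$ by (4).
   - Set $n\leftarrow n-\dim F$.
5. **Output:** $\widehat\mu_m=\mathrm{proj}_{S_m}y_m^0$.

Deleting a subspace means passing to its orthogonal complement. The algorithm does not need to know $R$.

**Theorem 3.** *Let $r\le k\le d$ and $0<\varepsilon\le1$. For arbitrary designs in (3), Algorithm 1 runs in time $Md^{O(r)}$ and satisfies*
$$\mathrm{Risk}\le k\left[1+\varepsilon+\frac\Gamma M\Big(\frac{6d}k\Big)^r\right],\qquad \Gamma=Cr^9\varepsilon^{-3}\log^4(2d)\log(2+dMR).\tag{5}$$
*In particular, for every $M$, a suitable $k$ gives*
$$\mathrm{Risk}\le(1+\varepsilon)r+\widetilde O\big(d/M^{1/r}\big).\tag{6}$$

The proof is in Appendix B. Deleting signal of energy $e$ raises $\log\det A$ by about $\eta\binom nr e$, while Lemma 2 allows a total rise of about $\binom{2d}r$. The ratio of these binomial coefficients produces the factor $(d/k)^r$. For $r=1$, the rate $1+d/M$ cannot be improved even for identity designs.

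## 4 Consequences and limits

### 4.1 Low rank tensor regression

For (2), set $R=\max_m\|W_m\|_F\|Y_m\|/\sigma$.

**Theorem 4.** *Fix $r_1,r_2,r_3$ and let $r=\min(r_2,r_3)$. There is a polynomial-time estimator such that, for all designs,*
$$\sum_m\mathbb E\|(\widehat W_m-W_m)Y_m\|_F^2\le\sigma^2\,\widetilde O\big(q+M+\sqrt{pqM}+pM^{1-1/r}\big).$$

The proof is in Appendix C.

Table 1: Total prediction error for arbitrary designs at fixed ranks, in units of $\sigma^2$ and up to logarithms.

| Method | Error | Polynomial time |
|---|---|---|
| Reduced-rank regression per variable [2] | $(p+q)M$ | yes |
| Exact fit in the output mode [1, 2] | $q+pM$ | yes |
| Theorem 4 | $q+M+\sqrt{pqM}+pM^{1-1/r}$ | yes |
| Exhaustive search | $p+q+M$ | no |

When $p$ and $q$ are comparable, as in forecasting, the first two rows have the same order. Theorem 4 thus obtains a gain from pooling that the output mode alone does not. The term $\sqrt{pqM}$ is the tensor PCA barrier. For comparable dimensions, there is evidence from hypergraphic planted clique that it is unavoidable even with identity designs [17]. For $r\le2$ and $p=O(q)$, it dominates the last term, so ill-conditioning costs only logarithms.

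### 4.2 Cokriging and forecasting

The next two results concern new observations. They are proved in Appendix D.

**Theorem 5.** *In Section 2.1, let the $w_m$ lie in an $r$-dimensional space. Suppose that $|\langle x,w_m\rangle|\le\sigma$ and $\|x\|\|w_m\|\le\sigma R$ for $\mathcal D_m$-almost every $x$. For $r\le k\le n\le d$, there is a predictor computable in time $Md^{O(r)}$ whose mean squared error at a new site, averaged over the fields, is at most*
$$\sigma^2\left[\frac{4k}n+\frac{2\Gamma}M\Big(\frac{6d}k\Big)^r\right].$$

Here $\Gamma$ is as in (5) with $\varepsilon=1$. Larger bounded fields are covered by adding noise. Any fixed accuracy is therefore reached with $\widetilde O(1+d/M^{1/r})$ sites per field, whenever that number is at most $d$.

For (1), assume that the processes are stationary. Let $\Sigma_m=\operatorname{Cov}(x_{t,m})$ and
$$t_{\rm mix}=\max_m\sum_{h\in\mathbb Z}\big\|\Sigma_m^{-1/2}\operatorname{Cov}(x_{t+h,m},x_{t,m})\Sigma_m^{-1/2}\big\|.$$
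This quantity measures temporal dependence and is invariant under linear changes of the predictors. Let $R$ be a known upper bound on $\max_m\|W_m\|_F\|T\Sigma_m\|^{1/2}/\sigma$.

**Theorem 6.** *Fix the mode ranks, let $r=\min(r_2,r_3)$, and put $J=\lceil C\log T\log(2+TMR)\rceil$. Suppose we observe $T\ge CJ\,t_{\rm mix}(KP+\log(MJ))$ steps of (1). There is a polynomial-time estimator such that, with probability at least $0.9$,*
$$\sum_m\|(\widehat W_m-W_m)\Sigma_m^{1/2}\|_F^2\le\frac{\sigma^2}T\,\widetilde O\big(M+P\sqrt{KM}+KPM^{1-1/r}\big).$$

The left side is the excess one-step forecast error under the stationary law. Separate low rank fits have rate $\sigma^2KPM/T$.

### 4.3 A lower bound on the number of tasks

Draw $s$ uniformly from $\{\pm1\}^N$. A noisy $2r$-XOR sample consists of $2r$ independent uniform indices and the label $s_{i_1}\cdots s_{i_{2r}}+N(0,1/2)$. In a null sample, an independent uniform sign replaces the product.

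The *noisy XOR hypothesis* states that, for fixed $0<a<r$, no polynomial-time test distinguishes $\lfloor N^{r-a}\rfloor$ such samples from null samples with advantage bounded away from zero. This is the Gaussian-noise form of a standard conjecture. See [18, 19] for evidence and for relations among its variants.

**Theorem 7.** *Assume this hypothesis, and fix $r$ and $0<a<r$. No polynomial-time estimator has $\mathrm{Risk}\le r+1/5$ on all instances of (3) with $d=rN$, $M=\lfloor N^{r-a}\rfloor$ and $R\le d^{r+1}$, for all large $N$.*

The proof is in Appendix E. Efficiently approaching the oracle therefore takes $d^{r\pm o(1)}$ tasks, although $\widetilde O(d)$ suffice statistically. In particular, for $\varepsilon<1/(5r)$, the exponent $1/r$ in (6) cannot be increased.

## 5 Conclusion

Shared low rank structure can be used in polynomial time however different the designs of the variables are. At every fixed rank, $\widetilde O((d/k)^r)$ tasks reduce the effective dimension to $k$.

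Our estimators assume exact low rank and Gaussian noise of known variance, and their outputs need not have low rank. The constants are large and the running time is exponential in $r$, so we do not claim a practical method. Theorem 7 proves tightness at $k=r$. We have not proved tightness at larger $k$ when $r\ge2$.

## References

[1] M. T. Bahadori, Q. Yu, Y. Liu. Fast multivariate spatio-temporal analysis via low rank tensor learning. NIPS, 2014.

[2] F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Statist., 2011.

[3] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.

[4] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. arXiv:2002.11684.

[5] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.

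[6] T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428.

[7] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[8] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[9] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds. arXiv:2605.17126.

[10] M. Pontil, A. Maurer. Excess risk bounds for multitask learning with trace norm regularization. COLT, 2013.

[11] M. Aliakbarpour et al. Metalearning with very few samples per task. arXiv:2312.13978.

[12] J. M. Landsberg, G. Ottaviani. New lower bounds for the border rank of matrix multiplication. Theory Comput., 2015.

[13] M. Bardet et al. Improvements of algebraic attacks for solving the rank decoding and MinRank problems. ASIACRYPT, 2020.

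[14] A. Garg, L. Gurvits, R. Oliveira, A. Wigderson. Operator scaling: theory and applications. Found. Comput. Math., 2020.

[15] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. J. Amer. Statist. Assoc., 2025.

[16] G. Leung, A. Barron. Information theory and mixing least-squares regressions. IEEE Trans. Inf. Theory, 2006.

[17] A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. IEEE Trans. Inf. Theory, 2018.

[18] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[19] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.

[22] P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl., 2015.

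## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1(a).* Since $Q(u)=(u^\top\otimes I)\Pi(u\otimes I)$, we have $0\preceq Q(u)\preceq\|u\|^2I$. The operator $Q(u)$ vanishes on the kernel of $(\Lambda^rZ)A^{-1/2}$, so its rank is at most $\binom nr$. This gives the upper bound on the trace.

The map $\Phi$ is onto, so $\operatorname{tr}G=\operatorname{rank}\Pi=\binom n{r+1}$. The eigenvalues of $G/\binom nr$ therefore lie in $[0,1]$ and sum to $s=(n-r)/(r+1)$. Let $j=\lceil s/2\rceil=\dim F$. The first $j-1$ eigenvalues sum to at most $s/2$. Hence the $j$th is at least
$$\frac s{2n}=\frac{n-r}{2n(r+1)}\ge\frac1{2(r+1)^2}.\qquad\square$$

*Proof of Lemma 1(b).* The definition of $\Phi$ gives
$$\Phi(Zv\otimes A^{1/2}\omega)=(\Lambda^{r+1}Z)(v\wedge\omega).\tag{7}$$
The diagonal entry of $A^{1/2}Q(Zw)A^{1/2}$ at $e_I$ is $b_I=\|\Pi(Zw\otimes A^{1/2}e_I)\|^2$. It is at most the squared norm of any vector with the same image under $\Phi$ as $Zw\otimes A^{1/2}e_I$.

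If $o(I)=0$, then $w\wedge e_I=0$, so $b_I=0$. Otherwise let $a=\max I>r$. Then
$$w\wedge e_I=\pm e_a\wedge(w\wedge e_{I\setminus a}).$$
By (7), we may use the vector $\pm Ze_a\otimes A^{1/2}(w\wedge e_{I\setminus a})$. Expanding $w$ in $e_1,\dots,e_r$ and applying Cauchy–Schwarz gives
$$b_I\le2R^2\sum_{i\le r,\ i\notin I}\langle e_{I-a+i},Ae_{I-a+i}\rangle .$$
Each set on the right has $o(I-a+i)=o(I)-1$. A given set arises from at most $2rd$ pairs $(i,a)$. Multiply by $\delta^{o(I)}$ and sum over $I$. $\square$

*Proof of Lemma 2.* Take $\delta=1/(1+4rdR^2M)$. The conditional mean of the updated metric is $A+\eta A^{1/2}Q(Zw)A^{1/2}$. Since $\Psi$ is linear, Lemma 1(b) gives
$$\mathbb E\Psi(A_M)\le(1+1/M)^M\Psi(I)\le\mathrm eD.$$
Also $\operatorname{tr}A_M\le\delta^{-r}\Psi(A_M)$. The sum in the lemma equals $\mathbb E\log\det A_M$. By concavity of the logarithm, this is at most $D\log(\mathbb E\operatorname{tr}A_M/D)\le D\beta$. $\square$

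## B Proof of Theorem 3

A stage with $n\ge r+2$ leaves $n\ge r+1$ and multiplies the integer $n-r-1$ by at most $1-1/(2r+2)$. There are thus at most $L$ stages. All matrices have side at most $dD$, which gives the running time.

Fix a stage and condition on all copies used in earlier stages. Its designs $X$ are then fixed, with full row rank and $\|X\|^2\le2$. Its observations are $y'=\mu+\xi'$ and $y''=\mu+\xi''$, where $\mu=Xw_m/\tau$ and the noises are independent standard Gaussians. Lemma 2 therefore applies. Write $K_0=k(6d/k)^r$.

**Stages with $n\ge r+2$.** Let $\nu=O\mu$, $s=\nu^\top G\nu$ and $c=\binom{n-1}r$. Since $Oy'=0$, we have $\nu=-O\xi'$. Thus $\|\nu\|^2\le x$, where $x=\|\xi'\|^2\sim\chi^2_n$.

Condition also on the previous tasks and on $y'$. Then $\zeta=O\xi''$ is standard Gaussian. With $B_i=\sum_j\nu_j\Pi_{ij}$,
$$\widehat Q=Q(\nu)+\sum_i\zeta_i(B_i+B_i^\top)+\sum_{i,j}(\zeta_i\zeta_j-\mathbf 1_{i=j})\Pi_{ij}.$$
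The three terms are orthogonal in $L^2$. We bound their expected squared Frobenius norms.

- The first is at most $xs$, by Lemma 1(a).
- The second is at most $4\sum_i\|B_i\|_F^2=4\|\Pi(\nu\otimes I)\|_F^2=4s$.
- The third is at most $2\|\Pi\|_F^2=2\binom{n-1}{r+1}\le nc$.

Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$\mathbb E_\zeta\log\det(I+\eta\widehat Q)\ge\eta s-\eta^2\big[(x+4)s+nc\big].$$
The inequalities $s\le cx$ and $x(x-2n)\le(x-n)^2$ give
$$(x+4)s\le(2n+4)s+cx(x-2n)_+\le4ns+c(x-n)^2.$$
Now $\mathbb E(x-n)^2=2n$ and $4n\eta\le1/2$, so
$$\mathbb E\log\det(I+\eta\widehat Q)\ge\tfrac\eta2\,\mathbb Es-3\eta^2nc.$$
By Lemma 2, $\sum_m\mathbb Es_m\le2D\beta/\eta+6\eta ncM$.

By Lemma 1(a), the deleted part of $\mu$ has squared norm at most $2(r+1)^2s/c$. Since $n-1\ge k$,
$$\frac{nD}c\le2(n-1)\Big(\frac{6d}{n-1}\Big)^r\le2K_0.$$
Multiplying by $\tau^2$ restores the original scale. The total expected energy deleted in this stage is at most
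$$\tau^2(r+1)^2\big(8\beta K_0/\theta+12\theta M\big).\tag{8}$$

**The stage with $n=r+1$.** This stage occurs only if $k=r$, in which case $D\le K_0$. Now $\Pi$ has rank one. Hence there is a matrix $H$ with $\|H\|_F=1$, $G=HH^\top$ and $\widehat Q=H^\top(zz^\top-I)H$. The matrix determinant lemma gives
$$\log\det(I+\eta\widehat Q)\ge-\eta-\eta^2+\log(1+u),\qquad u=\eta z^\top Gz.$$
Let $s=\mu^\top G\mu$. Conditionally on the previous tasks, $\mathbb Eu=\eta(s+1)$ and
$$\mathbb Eu^2\le\eta^2\big[(s+1)^2+4s+2\big]\le3(\mathbb Eu)^2.$$
By $\log(1+u)\ge u/(1+u)$ and Cauchy–Schwarz,
$$\mathbb E\log(1+u)\ge\frac{(\mathbb Eu)^2}{\mathbb Eu+\mathbb Eu^2}\ge\frac\eta{1+3\eta}+\frac{\eta s}{(1+3\eta)(1+3\eta+3\eta s)}.$$
As $\eta\le1/16$, the expected increase of $\log\det A$ is at least $\min(\eta s,1)/5-4\eta^2$.

Let $e=\langle f,\mu\rangle^2$. The top eigenvalue of $G$ is at least $1/(r+1)$, so $e\le(r+1)s$. Lemma 2 yields
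$$\sum_m\mathbb E\min(e_m,1/\eta)\le5(r+1)^2D\beta/\theta+20\theta M.\tag{9}$$

The vector $f$ is independent of $y'$. If it is deleted, then $e\le2/\eta+2\langle f,\xi'\rangle^2$. The expected deleted energy is therefore at most $3\min(e,1/\eta)$, before multiplication by $\tau^2$. By Markov's inequality, $f$ is kept with probability at most
$$\min(1,\eta(e+1))\le\min(e,1/\eta)+\theta.$$
Keeping it adds at most $3/2$ to the final variance. By (9) and $\tau^2\ge6$, these two costs total at most
$$17\tau^2(r+1)^2\big(\beta K_0/\theta+\theta M\big).\tag{10}$$
This quantity also bounds (8).

**Summing the stages.** The deleted subspaces are mutually orthogonal, and $S_m$ is independent of $y_m^0$. The error of task $m$ is thus its total deleted energy plus the variance $(1+\varepsilon/2)\dim S_m$. Since $\tau^2\le6L/\varepsilon$,
$$M\cdot\mathrm{Risk}\le(1+\varepsilon/2)kM+\frac{102L^2(r+1)^2}\varepsilon\Big(\theta M+\frac{\beta K_0}\theta\Big).$$
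The term containing $\theta M$ equals $\varepsilon M/2$, and the last term is at most $\Gamma K_0$. This proves (5).

For (6), take $k=\max(r,\lceil6dM^{-1/r}\rceil)$. Then $k\le r+6dM^{-1/r}$ and $K_0/M\le6dM^{-1/r}$. If this $k$ exceeds $d$, take $k=d$ instead. No stage is then run, and the risk is at most $(1+\varepsilon/2)d$. $\square$

## C Proof of Theorem 4

Rotate and pad each design to have $p$ columns, as in Section 3. Split the data into two independent copies, and rescale them to unit noise variance.

Let $S=[W_1Y_1,\dots,W_MY_M]\in\mathbb R^{q\times n}$, where $n=pM$, and let $S+E$ be the first copy. Choose a projector $P_0$ of rank $r_1$ with $P_0S=S$. Let the columns of $B$ be the top $r_1$ left singular vectors of $S+E$. Put $\Delta=BB^\top-P_0$ and $a=\|(I-BB^\top)S\|_F=\|\Delta S\|_F$.

The choice of $B$ gives $\langle\Delta,(S+E)(S+E)^\top\rangle\ge0$. Since $\langle\Delta,SS^\top\rangle=-a^2$ and $\operatorname{tr}\Delta=0$,
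$$a^2\le2\langle\Delta S,E\rangle+\langle\Delta,EE^\top-nI\rangle\le\tfrac12a^2+2\|EP_1\|_F^2+2r_1\|EE^\top-nI\|,$$
where $P_1$ projects onto the row space of $S$. We have $\mathbb E\|EP_1\|_F^2\le r_1q$, and $\mathbb E\|EE^\top-nI\|\le C(q+\sqrt{qn})$ by [20, Theorem 4.6.1]. Hence
$$\mathbb Ea^2\le Cr_1\big(q+\sqrt{pqM}\big).$$

Multiply the second copy by $B^\top$. Given $B$, this is model (2) with slices $B^\top W_m$. It can be read as (3) in two ways:

- The vectorized slices are $M$ tasks of dimension $r_1p$ and rank at most $r_3$.
- Their rows are $r_1M$ tasks of dimension $p$ and rank at most $r_2$.

Apply (6) to the reading with the smaller rank, or use least squares if that rank is at least the dimension. The total error is $\widetilde O(M+pM^{1-1/r})$. Multiplying the estimates by $B$ adds exactly $a^2$, by orthogonality. $\square$

## D Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Set $\sigma=1$ and condition on the sites. Keep the $n$ original rows of each task, rescale, and append $I_n$ and zero columns to reach $2d$ columns. The norm parameter is at most $\sqrt nR$, which changes $\Gamma$ only by a constant factor.

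Run Algorithm 1 from $S_m=\mathbb R^n$ with $\varepsilon=1$, but use the following rule at every stage. Take $Z=X$, $z=y''$ and $\eta=\theta/n$, where $n$ is now the sample size, and always delete $F$. Store the metrics.

Consider a stage of dimension $n'>k$, and let $c=\binom{n'}r$. The signal has squared norm at most $n$. The expansion of $\widehat Q$ in Appendix B gives an expected gain of at least
$$\eta s-\eta^2\big[(n+4)s+nc\big]\ge\eta s/2-\eta^2nc.$$
By Lemmas 1 and 2, the stage deletes total expected energy at most $4\tau^2(r+1)^2[n\beta(6d/k)^r/\theta+\theta M]$. Summing over the stages, the average deleted energy per task is
$$\bar e\le\tfrac12+\Gamma n(6d/k)^r/M.$$

The projector $H$ onto the final $S_m$ depends only on the sites of task $m$ and on earlier tasks. Define $\widehat y_i=\sum_{j\ne i}H_{ij}y_j$. Then
$$\widehat y-\mu=(H-I)\mu-\operatorname{diag}(H)\mu+(H-\operatorname{diag}H)\xi .$$
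Since $|\mu_i|\le1$ and $\|H\|_F^2\le k$, the expected squared norm, averaged over tasks, is at most $2\bar e+3k$.

To predict at a new site $x$, put $x$ in place of a uniformly chosen site $i$. Recompute $H$ from the stored metrics and return $\widehat y_i$, which does not use the $i$th label. The modified sites have the same law as the original ones. The mean squared error is thus at most $(2\bar e+3k)/n$, which gives the claim. $\square$

*Proof of Theorem 6.* We convert the time series to fixed-design data. The argument uses the online decorrelation idea of [21] and a triangular truncation bound as in [22].

Let $p=KP$. Cut each series into $J+1$ blocks of length $n=\lfloor T/(J+1)\rfloor$, with predictor Gram matrices $S_0,\dots,S_J$. We omit the index $m$.

For a unit vector $b$, the values $b^\top\Sigma^{-1/2}x_t$ in one block form a Gaussian vector. Its covariance has trace $n$ and norm at most $t_{\rm mix}$. By the Hanson–Wright inequality [20], its squared norm is within $n/8$ of $n$, except with probability $2\exp(-n/(Ct_{\rm mix}))$. A $1/4$-net of size $9^p$ and a union bound show that, with probability at least $0.99$,
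$$\tfrac34n\Sigma\preceq S_j\preceq\tfrac54n\Sigma\quad\text{for all blocks and variables.}\tag{11}$$

Put $\gamma=1/(2\lceil\log_2n\rceil)$, $Y=\gamma^{-1/2}S_0^{1/2}$ and $u_t=Y^{-1}x_t$. Start from $\Delta=I$ and pass through blocks $1,\dots,J$. At time $t$, set $h_t=\Delta u_t$ if $\|u_t\|\le1$, and $h_t=0$ otherwise. Then replace $\Delta$ by $\Delta-h_tu_t^\top$. Each step decreases $\Delta\Delta^\top$ by at least $h_th_t^\top$, so $H=\sum_th_th_t^\top\preceq I$.

Let $N_1,N_2$ be independent standard Gaussian matrices, and form
$$V=\sum_tv_th_t^\top+\sigma N_1(I-H)^{1/2}+\sigma N_2=WY-WY\Delta^\top+E+\sigma N_2,$$
where $E=\sum_t\xi_th_t^\top+\sigma N_1(I-H)^{1/2}$. The vectors $h_t$ are predictable. Given block 0, every fixed matrix $B$ therefore satisfies
$$\mathbb E\,e^{\langle B,E\rangle-\sigma^2\|B\|_F^2/2}=\mathbb E\prod_te^{\xi_t^\top Bh_t-\sigma^2\|Bh_t\|^2/2}=1.$$
Hence $E$ has independent $N(0,\sigma^2)$ entries, independently across variables.

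It remains to bound $\Delta$ on the event (11). Let $\mathbf U$ have as rows the vectors $u_t$ of one block. Then $\frac\gamma2I\preceq\mathbf U^\top\mathbf U\preceq2\gamma I$, and in particular $\|u_t\|\le1$.

Consider the recursion $a_t=a_{t-1}-b_tu_t$ with $b_t=\langle a_{t-1},u_t\rangle$, which describes the action of $\Delta^\top$. It gives $(I+\mathbf L)b=\mathbf Ua_0$, where $\mathbf L$ is the strictly lower triangular part of $\mathbf U\mathbf U^\top$. Dyadic splitting writes $\mathbf L$ as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $\mathbf U\mathbf U^\top$ on disjoint rows and columns. Thus $\|\mathbf L\|\le1$, and
$$\|a_n\|^2\le\|a_0\|^2-\|b\|^2\le(1-\gamma/8)\|a_0\|^2.$$
After $J$ blocks, $\|\Delta\|^2\le e^{-\gamma J/8}$. By the choice of $J$, the biases $WY\Delta^\top$ of all variables have combined Frobenius norm at most $\sigma/100$.

Condition on everything except the matrices $N_2$, and couple the two shifted Gaussians. This shows that, outside an event of probability $0.02$, the matrices $V$ agree with exact observations of (2) with designs $Y$ and noise variance $2\sigma^2$. Apply Theorem 4 conditionally on the blocks numbered 0, followed by Markov's inequality at level $0.05$. Finally, (11) gives $YY^\top\succeq\frac34n\Sigma$, and $n\ge T/(4J)$. $\square$

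## E Proof of Theorem 7

Index the coordinates by $[r]\times[N]$, and let $U=\{z\otimes s:z\in\mathbb R^r\}$. An XOR sample with indices $a_1,b_1,\dots,a_r,b_r$ defines the linear forms
$$\ell_1(w)=w_{1,a_1},\qquad \ell_j(w)=w_{j,a_j}-w_{j-1,b_{j-1}}\ \ (2\le j\le r),\qquad \ell_{r+1}(w)=w_{r,b_r}.$$
Let $H=N^r$. Give the corresponding task the design with rows $H\ell_1,\dots,H\ell_r,\ell_{r+1}$.

Draw $g_1,\dots,g_r$ independently from the density $\cos^2(\pi g/2\kappa)/\kappa$ on $[-\kappa,\kappa]$, where $\kappa$ is a large constant depending on $r$. The first $r$ responses have means $H+g_1,g_2,\dots,g_r$ and fresh unit noise. Let $\chi$ be the sign underlying the label. Split the label into independent copies $y',y''\sim N(\chi,1)$, and use $y'$ as the last response. None of this requires knowledge of $s$.

Run the supposed estimator on these tasks. Clip its first $r$ fitted values to the known ranges of their means, and its last fitted value to $[-1,1]$. Let $\mathcal L$ be the average over tasks of the squared distance to $(H+g_1,g_2,\dots,g_r,\chi)$. It lies in $[0,C_r]$ for a constant $C_r$.

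**Null samples.** Given the designs, all the means are independent, and each is observed once in unit noise. By the van Trees inequality, each $g_j$ has Bayes risk at least $1/(1+\pi^2/\kappa^2)$. The Bayes risk of the sign is at least twice its least probability of misclassification, which gives $2\Pr(N(0,1)>1)>0.31$. For large $\kappa$, therefore, $\mathbb E\mathcal L\ge r+0.3$.

**Planted samples.** Define $z$ by
$$z_1s_{a_1}=1+g_1/H,\qquad z_js_{a_j}=z_{j-1}s_{b_{j-1}}+g_j/H,$$
and set $w=z\otimes s\in U$. This vector produces the first $r$ means exactly. By induction, its last mean $z_rs_{b_r}$ is within $r\kappa/H$ of $\chi=\prod_js_{a_j}s_{b_j}$.

The data are thus within total variation $\sqrt M\,r\kappa/H=o(1)$ of an instance of (3). For large $N$, that instance has $R\le2H\cdot2\sqrt d\le d^{r+1}$. The assumed guarantee gives $\mathbb E\mathcal L\le r+0.2+o(1)$.

**The test.** We know the $g_j$ but not $\chi$. In $\mathcal L$, replace each term $(\widehat\mu_{r+1}-\chi)^2$ by $(\widehat\mu_{r+1}-y'')^2-1$. The noises in the $y''$ are independent of the estimator, so the resulting statistic differs from $\mathcal L$ by $O(M^{-1/2})$ in $L^2$. Clip it to $[0,C_r]$, and declare "null" with probability equal to its value divided by $C_r$. This polynomial-time test has advantage at least $0.1/C_r-o(1)$, contradicting the hypothesis. $\square$
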